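# Sharp separation thresholds for overfitted generalized k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the separation needed for label consistency in generalized k-means depends on the number of fitted centers. For $K$ true clusters of radius $\eta$ and a $\kappa$-approximate solution with $L\ge K$ centers, Zhang and Amini proved exact recovery of a refinement when the center separation exceeds $\eta\,(4+2(1+\kappa)\pi_{\min}^{-1/p})$. Under the same assumptions, we lower this to
$$\eta\Big(6+2\Big(1+\frac{\Gamma}{2\pi_{\min}}\Big)^{1/p}\Big),\qquad \Gamma=\max\Big\{\kappa^p-1,\ \frac{2\kappa^p}{L-K+2}\Big\}.$$
For $K\ge3$, this is the exact worst-case threshold over normed spaces whenever $(\kappa^p-1)(L-K)\ge2$. Otherwise, it is optimal up to an additive term independent of $L$ and $\pi_{\min}$. We also give a Euclidean version and a bound for approximate recovery. As an application, we find the worst-case order of the number of centers needed to refine a mixture of manifolds. For curves, it is $\sqrt n$ when $\kappa>1$ is fixed and $n^{1/3}$ when $\kappa=1$, and the latter order is attainable in polynomial time.

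## 1 Introduction

Let $x_1,\dots,x_n$ be points of a normed space $\mathcal X$, and fix $p\ge1$. The generalized k-means problem with $L$ centers asks for a vector $\xi\in\mathcal X^L$ that minimizes
$$\widehat Q(\xi)=\Big(\frac1n\sum_{i=1}^n\min_{\ell}\|x_i-\xi_\ell\|^p\Big)^{1/p}.\tag{1}$$
A solution $\widehat\xi$ gives each point a label $\widehat z_i\in\operatorname{argmin}_\ell\|x_i-\widehat\xi_\ell\|$. The points also carry true labels $z_i\in[K]$, which need not come from any optimization problem. When $L\ge K$, the natural goal is a **refinement**: no estimated cluster should contain points of two true clusters.

Most guarantees for label recovery concern $L=K$. Lei and Rinaldo [9] bound the misclassification rate of approximate k-means solutions. Li and Cao [10] treat general losses, with bounds in terms of the optimality gap, and they obtain exact recovery of cluster cores and thresholds for global minimizers in a two-ball model. For $L>K$, extra centers are known to improve approximation factors [14], and the structure of local minima is described in [12]. Diakonikolas et al. [3] recover refinements with an algorithm designed for that purpose.

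The closest work is that of Zhang and Amini [15], whose framework we adopt. Suppose that every point is within $\eta$ of its true center, the true centers are at least $\delta$ apart, and the smallest true cluster has proportion $\pi_{\min}$. Their Theorem 1 states that a $\kappa$-approximate solution with nonempty cells is a refinement if
$$\frac\delta\eta>4+\frac{2(1+\kappa)}{\pi_{\min}^{1/p}}.\tag{2}$$
This condition does not involve $L$, so it cannot say whether extra centers make recovery easier. For mixtures of curves, they show that $O(\sqrt{n\log n})$ centers suffice, and they ask whether this order is tight [15, Appendix A].

In this paper, we show that extra centers do lower the required separation, and we find by how much. Theorem 1 replaces (2) by a strictly weaker condition governed by two terms, the optimization slack $\kappa^p-1$ and a term of order $\kappa^p/(L-K+1)$. Proposition 1 shows that both are necessary, with the stated constants. Theorem 2 carries the same two terms over to approximate recovery and to clusters of arbitrary shape. In Section 3, we use it to answer the question on curves in the negative, with matching lower bounds in every dimension.

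The proof of (2) compares $\widehat\xi$ with the $K$ true centers. We compare it with a modification of itself, obtained by splitting its mixed cells and then merging cells elsewhere. Several ingredients are borrowed. The Euclidean cost of a merge is due to Ward [13], and comparisons between consecutive numbers of centers underlie the stability notions of [2, 11]. The rerouting step in Lemma 3 is standard in the analysis of local search [1, 6, 7]. Bounding the distance to the centers by the gain from one more center follows the "micro-macro" inequalities of quantization theory [5].

**Notation.** We write $F(\xi)=\widehat Q(\xi)^p$ for vectors of any length, $f(L)=\inf_{\xi\in\mathcal X^L}F(\xi)$, and $d(x,\xi)=\min_\ell\|x-\xi_\ell\|$. The true clusters are $C_k=\{i:z_i=k\}$, with proportions $\pi_k=|C_k|/n$ ordered so that $0<\pi_{\min}=\pi_1\le\dots\le\pi_K$. Throughout, $L\ge K\ge2$, and $t=L-K$ is the number of surplus centers.

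## 2 Main Results

Our upper bounds need only one property of the solution.

**Assumption 1.** *The vector $\widehat\xi\in\mathcal X^L$ is $\kappa$-approximate for some $\kappa\ge1$, that is, $F(\widehat\xi)\le\kappa^pf(L)$.*

Ties in the labels may be broken arbitrarily. Unlike [15], we do not require nonempty cells. All our lower-bound examples have nonempty cells, so they also apply in that setting. We use the error measures of [15].

**Definition 1.** With $\omega$ ranging over surjections $[L]\to[K]$ and $\sigma$ over injections $[K]\to[L]$, let
$$\mathrm{Miss}(z,\widehat z)=\min_\omega\frac1n\sum_{i=1}^n1\{z_i\ne\omega(\widehat z_i)\},\qquad d_p(\widehat\xi,\xi^*)=\min_\sigma\Big(\sum_{k=1}^K\|\widehat\xi_{\sigma(k)}-\xi_k^*\|^p\Big)^{1/p}.$$

Thus $\mathrm{Miss}(z,\widehat z)=0$ exactly when $\widehat z$ is a refinement of $z$.

### 2.1 Distance to true centers

Fix any vector $\xi^*\in\mathcal X^K$ of "true centers" and put $D_i=\|x_i-\xi^*_{z_i}\|$. Define
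$$\Gamma=\max\Big\{\kappa^p-1,\frac{2\kappa^p}{t+2}\Big\},\qquad \Gamma_E=\max\Big\{\kappa^2-1,\frac{\kappa^2}{t+1}\Big\},$$
and, for $g\ge0$,
$$R(g)=\max\big\{a+b:\ a,b\ge1,\ \ \pi_1(a^p-1)+\pi_2(b^p-1)\le g\big\}.$$
By convexity,
$$R(g)\le2\Big(1+\frac g{2\pi_{\min}}\Big)^{1/p},\quad\text{with equality if }\pi_1=\pi_2.\tag{3}$$

**Theorem 1** (Exact recovery). *Let $\eta,\delta>0$ satisfy $\max_iD_i\le\eta$ and $\min_{k\ne k'}\|\xi_k^*-\xi_{k'}^*\|\ge\delta$. Let Assumption 1 hold, and suppose that either*

*(a) $\delta/\eta>6+R(\Gamma)$, or*

*(b) $\mathcal X$ is an inner product space, $p=2$, and $\delta/\eta>6+2\big(1+\Gamma_E/(2\pi_{\min})\big)^{1/2}$.*

*Then $\mathrm{Miss}(z,\widehat z)=0$ and $d_p(\widehat\xi,\xi^*)\le(1+\kappa)\eta/\pi_{\min}^{1/p}$.*

These are the conclusions of [15, Theorem 1], and condition (a) is strictly weaker than (2) for all parameter values. Indeed, $\Gamma\le\kappa^p$ and $\pi_{\min}\le1/2$, so (3) gives
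$$6+R(\Gamma)\le6+\frac{2\kappa}{\pi_{\min}^{1/p}}<4+\frac{2(1+\kappa)}{\pi_{\min}^{1/p}}.$$
For $L=K$, the proof in [15] allows $2$ in place of $4$ in (2). Condition (a) is weaker than that variant too once $\pi_{\min}<2^{-p}$.

The improvement can be by an unbounded factor. For $\kappa=1$ and $L\ge K+1/\pi_{\min}$, the condition $\delta/\eta>10$ suffices, however unbalanced the clusters are.

**Example 1** (Euclidean balls). Take $p=2$, $\eta=1$ and $\pi_{\min}=1/100$. For $\kappa=1$, condition (2) requires $\delta>44$ for every $L$. By Theorem 1(b), the separations $20.3$, $10.9$ and $8.5$ suffice with $0$, $9$ and $99$ surplus centers. For $\kappa=2$ and any $L>K$, the requirement drops from $64$ to $30.6$. □

We now turn to optimality. Say that recovery *fails at* $\lambda$ if there are a dataset with the given proportions, $\eta=1$ and center separation at least $\lambda$, and a $\kappa$-approximate solution with $L$ nonempty cells that is not a refinement. The sample size and the dimension $d$ are unrestricted.

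**Proposition 1.** *Let the proportions $\pi_k$ be rational.*

*(a) If $L>K$ and $\kappa>1$, recovery fails in $\ell_\infty^d$ at every $\lambda<6+R(\kappa^p-1)$.*

*For the remaining parts, let $K\ge3$, $\pi_1=\dots=\pi_{K-1}=\pi$ and $\pi_K=w=1-(K-1)\pi$.*

*(b) For all $L\ge K$ and $\kappa\ge1$, recovery fails in $\ell_1^d$ at $\lambda=2\big(\frac{w\kappa^p}{(t+2)\pi}\big)^{1/p}$. For $p=2$, it fails in $\ell_2^d$ at $\lambda=\big(\frac{2w\kappa^2}{(t+1)\pi}\big)^{1/2}$.*

*(c) If $L>K$, $\kappa>1$ and $p=2$, recovery fails in $\ell_2^d$ at every $\lambda<6+\big(2(1-2\pi)(\kappa^2-1)/\pi\big)^{1/2}$.*

We have $\Gamma=\kappa^p-1$ precisely when $(\kappa^p-1)(L-K)\ge2$. In this range, **$6+R(\Gamma)$ is the exact threshold over normed spaces, for every vector of proportions**. The range includes all $L>K$ when $\kappa^p\ge3$.

**Remark 1.** Outside this range, and in Euclidean space, we determine the threshold only up to an additive term. Let $K\ge3$, and let $g$ be $\Gamma$ or $\Gamma_E$ as appropriate. By Theorem 1 and Proposition 1, the worst-case threshold for $\pi_{\min}=\pi$ lies between $2(wg/(2\pi))^{1/p}$ and $8+2(g/(2\pi))^{1/p}$. Since $1/\pi=w/\pi+K-1$, these differ by at most $8+2\kappa K^{1/p}$. Hence the leading constant as $\pi_{\min}\to0$ is exact for all $L$, $\kappa$ and $p$.

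### 2.2 Distance to fake centers

Following [15], we next compare with "fake" centers, which may be chosen freely to fit the data. We use fewer of them than the algorithm has, and we exploit the difference. We also consider a post-processing step that removes the slack $\kappa^p-1$.

**Definition 2.** A vector $\widehat\xi\in\mathcal X^L$ is *swap-stable* if replacing one of its coordinates by a data point never gives a cost below $(1-1/L)F(\widehat\xi)$.

Any $\kappa$-approximate solution becomes swap-stable after at most $pL\log\kappa$ replacements that violate this condition. This is because each one multiplies $F$ by less than $e^{-1/L}$, and $F\ge f(L)$. Each step examines $nL$ candidates, and the result is still $\kappa$-approximate.

For $1\le M\le L$, let
$$\Lambda_M=\min\Big\{\kappa^p,\ \kappa^p-1+\frac{3^p-1}{L-M+1}\Big\}.\tag{4}$$
If $\widehat\xi$ is swap-stable, every statement below also holds with
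$$\Lambda_M=\frac{(\kappa+2)^p}{L-M+1}.\tag{5}$$
Let $w_i(h)=\frac1n|\{j:\|x_j-x_i\|\le h\}|$.

**Theorem 2** (Approximate recovery). *Let Assumption 1 hold, and let $\widetilde\xi\in\mathcal X^M$, with $M\le L$, satisfy $\widehat Q(\widetilde\xi)\le\varepsilon$. Then, for every $i$,*
$$\|x_i-\widehat\xi_{\widehat z_i}\|\le s_i:=\inf_{h\ge0}\Big\{2h+\Big(\frac{\Lambda_M}{w_i(h)}\Big)^{1/p}\varepsilon\Big\}.\tag{6}$$
*If $I\subset[n]$ meets every true cluster and $\|x_i-x_j\|>s_i+s_j$ for all $i,j\in I$ with $z_i\ne z_j$, then $\mathrm{Miss}(z,\widehat z)\le1-|I|/n$.*

**Corollary 1.** *Let Assumption 1 hold, let the true centers be at least $\delta$ apart, and let $\varepsilon>0$ satisfy $\frac1n\sum_iD_i^p\le\varepsilon^p$. Suppose that $D_i\le\delta/20$ for at least half of each true cluster. Then*
$$\frac\delta\varepsilon>4\Big(\frac{2\Lambda_K}{\pi_{\min}}\Big)^{1/p}\quad\Longrightarrow\quad\mathrm{Miss}(z,\widehat z)\le\frac1n\Big|\Big\{i:D_i>\frac\delta{20}\Big\}\Big|\le\Big(\frac{20\varepsilon}\delta\Big)^p.$$

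For comparison, [15, Theorem 2] gives the bound $K(1+\kappa)^pc^p(\varepsilon/\delta)^p$ when $\delta/\varepsilon>c(1+\kappa)\pi_{\min}^{-1/p}$ and $c>2$. For $c\ge20$, that hypothesis implies ours, by Markov's inequality and $\Lambda_K\le\kappa^p$. We have not optimized the constants to cover smaller $c$. The main new feature is the factor $\Lambda_K$, which tends to zero as $L$ grows for exact or swap-stable solutions.

## 3 The case for overfitting

We now apply Theorem 2 to clusters that need not be concentrated around any center.

### 3.1 Mixture of submanifolds

Let $x_i=\gamma_{z_i}(v_i)$, where the pairs $(z_i,v_i)$ are i.i.d. and each $\gamma_k:\mathbb R^r\to\mathbb R^d$ is $\rho$-Lipschitz. Given $z_i$, the vector $v_i$ is sub-Gaussian about its mean with parameter $\sigma$. Assume that the supports of different components are at distance at least $\delta>0$.

This covers the model of [15, Propositions 2 and 3]. The local Lipschitz condition used there implies the global one by subdividing segments, and parameters of lower dimension can be padded with zeros.

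**Proposition 2.** *There is $C=C(K,\delta,\rho,\sigma,r,p)$ such that the following holds with probability at least $1-1/n$. Every $\kappa$-approximate solution with*
$$L\ge C\Big(n^{r/(r+p)}+\big((\kappa^p-1)n\big)^{r/p}\Big)$$
*is a refinement of $z$. So is every swap-stable $\kappa$-approximate solution with $L\ge C(\kappa^pn)^{r/(r+p)}$.*

The bound in [15] is of order $n^{r/p}(\log n)^{r/2}$, which is $o(n)$ only for $p>r$. For Euclidean k-means, a constant-factor algorithm [7, 8] followed by the swaps of Section 2.2 runs in polynomial time and needs only $O(n^{r/(r+2)})$ centers. This is $o(n)$ for every $r$.

### 3.2 A matching lower bound

**Proposition 3.** *There are $c=c(r,p)>0$ and $\sigma=\sigma(r)$ such that, for each $n\ge8$, some mixture of this form in Euclidean $\mathbb R^{r+1}$, with two equally likely components and $\rho=\delta=1$, has the following property. If $\kappa\ge1$ and*
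$$2\le L\le c\min\Big\{n,\ n^{r/(r+p)}+\big((\kappa^p-1)n\big)^{r/p}\Big\},$$
*then, with probability at least $1/4$, some $\kappa$-approximate solution with $L$ nonempty cells is not a refinement.*

When $L\ge n$, the cost is zero and refinement is automatic. Propositions 2 and 3 therefore give the worst-case order of $L$ needed under Assumption 1, uniformly in $\kappa$. For curves and $p=2$, it is $\min\{n,\ n^{1/3}+\sqrt{(\kappa^2-1)n}\}$. In particular, $\sqrt{n\log n}$ is not tight for any fixed $\kappa$. The experiment in [15, Appendix A] that suggested this order uses Gaussian noise, so its supports are not separated.

## 4 Proofs

We use three lemmas, proved in Appendix C. A *pure clustering* is a partition of $[n]$ into nonempty cells, each contained in a true cluster, together with a center for each cell. Its cost is the average over $i$ of the $p$th power of the distance from $x_i$ to the center of its cell. A pure clustering with at most $L$ cells has cost at least $f(L)$.

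**Lemma 1.** *For points $c,y_1,\dots,y_m$ of an inner product space, $m\ge2$, and weights $w_j>0$,*
$$\sum_jw_j\|y_j-c\|^2\ge(m-1)\min_{j\ne j'}\frac{w_jw_{j'}}{w_j+w_{j'}}\|y_j-y_{j'}\|^2.$$

**Lemma 2** (Merging). *Let $\max_iD_i\le1$ and let Assumption 1 hold. If a pure clustering with at most $L+s$ cells, $s\ge1$, has cost $u$, then $F(\widehat\xi)-u\le(s+1)\Gamma/2$. In an inner product space with $p=2$, also $F(\widehat\xi)-u\le s\Gamma_E$.*

**Lemma 3** (One more center). *In the setting of Theorem 2, appending a data point to $\widehat\xi$ lowers $F$ by at most $\Lambda_M\varepsilon^p$.*

*Proof of Theorem 1.* Rescale so that $\eta=1$. Define
$$q_k=\Big(\frac1{|C_k|}\sum_{i\in C_k}d(x_i,\widehat\xi)^p\Big)^{1/p},\qquad a_k=\max\{q_k,1\},\qquad E_k=\pi_k(a_k^p-1).$$
Call cluster $k$ *far* if $q_k>1$ and *near* otherwise. Near clusters have $E_k=0$. Let $V_\ell=\{i:\widehat z_i=\ell\}$.

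*Step 1: a mixed cell forces excess cost.* We claim that if $G$ is a set of $j\ge2$ true clusters that all meet $V_\ell$, then
$$\sum_{k\in G}E_k>\frac{j\Gamma}2\ \text{ in case (a)},\qquad\sum_{k\in G}E_k>(j-1)\Gamma_E\ \text{ in case (b)}.\tag{7}$$
Some point of $C_k$ is within $q_k$ of a center, and $C_k$ has diameter at most $2$. Hence $d(x_i,\widehat\xi)\le a_k+2$ for all $i\in C_k$. Taking $i\in C_k\cap V_\ell$ gives
$$\|\xi_k^*-\widehat\xi_\ell\|\le a_k+3,\qquad k\in G.\tag{8}$$

In case (a), (8) yields $a_k+a_{k'}\ge\delta-6>R(\Gamma)$ for $k<k'$ in $G$. By the definition of $R$,
$$E_k+E_{k'}\ge\pi_1(a_k^p-1)+\pi_2(a_{k'}^p-1)>\Gamma.$$
Summing over pairs proves (7).

In case (b), (8) lets us choose $y_k$ on the segment from $\xi_k^*$ to $\widehat\xi_\ell$ with $\|y_k-\xi_k^*\|\le3$ and $\|y_k-\widehat\xi_\ell\|\le a_k$. These points are at least $\delta-6$ apart. Lemma 1 with unit weights gives
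$$\sum_{k\in G}a_k^2\ge\frac{j-1}2(\delta-6)^2>(j-1)\Big(2+\frac{\Gamma_E}{\pi_{\min}}\Big).$$
Since $\sum_{k\in G}E_k\ge\pi_{\min}(\sum_{k\in G}a_k^2-j)$ and $2(j-1)\ge j$, (7) follows.

*Step 2: splitting.* Build a pure clustering as follows. Each far cluster $C_k$ becomes one cell with center $\xi_k^*$. Each near cluster $C_k$ is divided into the nonempty sets $C_k\cap V_\ell$, with centers $\widehat\xi_\ell$. The cost of a near cluster is unchanged, and that of a far cluster drops from $\pi_ka_k^p$ to at most $\pi_k$. So the new cost $u$ satisfies
$$F(\widehat\xi)-u\ge\sum_{k=1}^KE_k.\tag{9}$$

To count the cells, assign each far cluster to one label $\ell$ such that it meets $V_\ell$. Let $G_\ell$ consist of the far clusters assigned to $\ell$ and the near clusters that meet $V_\ell$. The number of cells is $N=\sum_\ell|G_\ell|$. Each far cluster lies in exactly one $G_\ell$, so
$$\sum_kE_k=\sum_\ell\sum_{k\in G_\ell}E_k.$$

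*Step 3: merging.* Suppose that some $V_\ell$ meets two true clusters.

If $N\le L$, then (7) and (9) show that $F(\widehat\xi)-u$ exceeds $\Gamma$ in case (a) and $\Gamma_E$ in case (b). This contradicts Lemma 2 with $s=1$.

If $N=L+s$ with $s\ge1$, the set $J=\{\ell:|G_\ell|\ge2\}$ is nonempty, and
$$\sum_{\ell\in J}(|G_\ell|-1)\ge s,\qquad\sum_{\ell\in J}|G_\ell|\ge s+1.$$
Apply (7) to each $G_\ell$ with $\ell\in J$. By (9), $F(\widehat\xi)-u$ exceeds $(s+1)\Gamma/2$ in case (a) and $s\Gamma_E$ in case (b). This again contradicts Lemma 2. Hence $\mathrm{Miss}(z,\widehat z)=0$.

*Step 4: the centers.* Among the labels used on $C_k$, let $\sigma(k)$ be one whose center is closest to $\xi_k^*$. By Step 3, $\sigma$ is injective. Minkowski's inequality and $\widehat Q(\widehat\xi)\le\kappa\widehat Q(\xi^*)\le\kappa$ give
$$\pi_{\min}\sum_k\|\widehat\xi_{\sigma(k)}-\xi_k^*\|^p\le\frac1n\sum_i\|\widehat\xi_{\widehat z_i}-\xi^*_{z_i}\|^p\le(1+\kappa)^p.\qquad\square$$

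*Proof of Theorem 2.* Fix $i$ and $h\ge0$, and let $A=d(x_i,\widehat\xi)$. We may assume $A>2h$. Every data point within $h$ of $x_i$ is at distance at least $A-h$ from $\widehat\xi$. Appending $x_i$ to $\widehat\xi$ therefore lowers $F$ by at least
$$w_i(h)\big((A-h)^p-h^p\big)\ge w_i(h)(A-2h)^p.$$
Lemma 3 now gives (6).

By (6), two points of $I$ with different true labels cannot share an estimated label. So $\omega(\widehat z_i)=z_i$, $i\in I$, is well defined. It is surjective because $I$ meets every true cluster. Any extension of $\omega$ to $[L]$ makes errors only outside $I$. □

*Proof of Corollary 1.* Take $\widetilde\xi=\xi^*$ and $I=\{i:D_i\le\delta/20\}$. For $i\in I$, we have $w_i(\delta/10)\ge\pi_{\min}/2$, so $s_i<\delta/5+\delta/4=9\delta/20$. Points of $I$ in different true clusters are at least $9\delta/10$ apart. Apply Theorem 2 and then Markov's inequality. □

*Proof of Proposition 2.* We use a nonuniform grid, in the spirit of Pierce's lemma in quantization [4]. Let $\phi(v)=v/(1+|v|)$ and, for an integer $N\ge1$, let $T_N=\{\phi^{-1}(j/N):j\in\mathbb Z,\ |j|<N\}$. For $v\ge0$, the point $v'=\phi^{-1}(\lfloor N\phi(v)\rfloor/N)$ lies in $T_N\cap[0,v]$, and
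$$v-v'=(1+v)(1+v')\big(\phi(v)-\phi(v')\big)\le(1+v)^2/N.$$
By symmetry, every $v\in\mathbb R^r$ is within $\sqrt r(1+\|v\|_2)^2/N$ of the product grid $T_N^r$.

After translating the argument of each $\gamma_k$, we may assume that $v_i$ is centered given $z_i$. The mean and variance of $(1+\|v_i\|_2)^{2p}$ are then bounded in terms of $\sigma,r,p$. By Chebyshev's inequality, with probability at least $1-1/n$,
$$\frac1n\sum_i(1+\|v_i\|_2)^{2p}\le C_1(\sigma,r,p).$$

Work on this event, and take $C\ge2^{r+1}K$. Let $N=\lfloor\frac12(L/(2K))^{1/r}\rfloor$, so that $N\ge\frac14(L/(2K))^{1/r}$. Use the points of $\gamma_k(T_N^r)$, $k\in[K]$, as fake centers. Their number is $M\le K(2N)^r\le L/2$, and
$$\varepsilon^p:=F(\widetilde\xi)\le C_1(\rho\sqrt r/N)^p\le C_2L^{-p/r},$$
where $C_2=C_2(K,\rho,\sigma,r,p)$. Taking $h=0$ in (6), and using $w_i(0)\ge1/n$, gives $s_i^p\le C_2\,n\Lambda_ML^{-p/r}$.

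By (4), $\Lambda_M\le\kappa^p-1+2\cdot3^p/L$. In the swap-stable case, (5) gives $\Lambda_M\le2\cdot3^p\kappa^p/L$. For $C$ large, the respective condition on $L$ therefore implies $s_i<\delta/2$ for all $i$. Every estimated cluster then has diameter less than $\delta$, so it lies in one component. □

## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33(3), 2004.

[2] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. *FOCS*, 2010.

[3] I. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769, 2023.

[4] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[5] S. Graf, H. Luschgy, and G. Pagès. Distortion mismatch in the quantization of probability measures. *ESAIM: Probability and Statistics*, 12, 2008.

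[6] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[7] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28(2–3), 2004.

[8] S. Lattanzi and C. Sohler. A better k-means++ algorithm via local search. *ICML*, 2019.

[9] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1), 2015.

[10] R. Li and J. Cao. The condition-number principle for prototype clustering. arXiv:2604.07744, 2026.

[11] R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. *FOCS*, 2006.

[12] W. Qian, Y. Zhang, and Y. Chen. Structures of spurious local minima in k-means. arXiv:2002.06694, 2020.

[13] J. H. Ward. Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58, 1963.

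[14] D. Wei. A constant-factor bi-criteria approximation guarantee for k-means++. *NeurIPS*, 2016.

[15] L. Zhang and A. A. Amini. Label consistency in overfitted generalized k-means. *NeurIPS*, 2021.

## Appendix

### A Proof of Proposition 1

*Part (a).* Since $\kappa>1$ and $\lambda<6+R(\kappa^p-1)$, we can choose $a_1,a_2\ge1$ and $\tau\in(0,1/2)$ with
$$\pi_1(a_1^p-1)+\pi_2(a_2^p-1)<\kappa^p-1,\qquad a_1+a_2+6-4\tau\ge\lambda.\tag{10}$$
Take $n$ large, with every $n\pi_k$ an integer. Build a weighted graph as follows.

- For each $k$, join a vertex $\xi_k^*$ to $n\pi_k$ data vertices by edges of length $1$.
- For $k=1,2$, single out one data vertex $u_k$ of cluster $k$. Join all its other data vertices to a new vertex $c_k$ by edges of length $a_k$.
- Join a new vertex $c_0$ to $u_k$ by an edge of length $a_k+2-2\tau$ for $k=1,2$. Join it to each $\xi_k^*$, $k\ge3$, by an edge of length $a_1+a_2+6$.
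- Attach $t-1$ extra leaves to distinct data vertices of cluster $1$ other than $u_1$, by edges of length $a_1-\tau$.

Mapping each vertex to its vector of shortest-path distances embeds the graph isometrically in $\ell_\infty^d$ (the Fréchet embedding). We have $\eta=1$, and the true centers are at least $a_1+a_2+6-4\tau$ apart.

Let $\widehat\xi$ consist of $c_0,c_1,c_2,\xi_3^*,\dots,\xi_K^*$ and the extra leaves. These are $L$ centers. The point $u_k$ is at distance $a_k+2$ from $c_k$, and $u_1$ is at distance $a_1+2-\tau$ from each extra leaf. Paths from $u_k$ to the remaining centers pass through $c_0$. Thus $u_1$ and $u_2$ are both assigned to $c_0$. Each other data vertex goes to its extra leaf if it has one, and otherwise to its own $c_k$ (for $k\le2$) or $\xi_k^*$ (for $k\ge3$). All cells are nonempty, and
$$F(\widehat\xi)\le1+\pi_1(a_1^p-1)+\pi_2(a_2^p-1)+O(1/n).$$

Any two data points are at least $2$ apart, so $\|x_i-c\|^p+\|x_j-c\|^p\ge2$ for all $i\ne j$ and all $c$. Averaging over pairs, any cell with at least two points costs at least $1$ per point. At most $L$ points lie in singleton cells, so $f(L)\ge1-L/n$. By (10), $\widehat\xi$ is $\kappa$-approximate for large $n$.

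*Part (b).* For $k<K$, place all of cluster $k$ at $\xi_k^*$. Let $\|\xi_1^*-\xi_2^*\|=\lambda$, and make all other distances between true centers very large. Divide cluster $K$ equally among $t+2$ locations at distance $1$ from $\xi_K^*$. In $\ell_1^d$, use $\xi_K^*+e_j$, where the $e_j$ are coordinate vectors. In $\ell_2^d$, use a regular simplex centered at $\xi_K^*$, whose squared edge length is $2(t+2)/(t+1)$.

Serving two locations of mass $m$ at distance $D$ by one center costs at least $2m(D/2)^p$. For two locations of cluster $K$, this equals $\beta$, where $\beta=2w/(t+2)$ in $\ell_1^d$ and $\beta=w/(t+1)$ in $\ell_2^d$. For $\xi_1^*$ and $\xi_2^*$, it equals $2\pi(\lambda/2)^p=\kappa^p\beta$. Every other pair costs more if the remaining distances are large enough.

There are $L+1$ locations, so for any $L$ centers two locations have a common nearest center. Hence $f(L)\ge\beta$. Put one center at $(\xi_1^*+\xi_2^*)/2$ and one at each remaining location. This solution has cost $\kappa^p\beta$ and nonempty cells, and it merges clusters $1$ and $2$.

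*Part (c).* Choose $a>0$ and $\tau\in(0,1)$ with $2\pi a^2<(\kappa^2-1)(1-2\pi)$ and $2a+6-2\tau\ge\lambda$. On a line, place $\xi_1^*$ and $\xi_2^*$ at $\pm(a+3-\tau)$. These two clusters have one point at $\pm(a+2-\tau)$ and all their other points at $\pm(a+4-\tau)$. Place the other true centers on the line, far from these points and from each other. For $z_i\ge3$, let $x_i=\xi^*_{z_i}+e_i$, where the $e_i$ are orthonormal and orthogonal to the line.

Use the centers $0$, $\pm(2a+4-\tau)$, $\xi_3^*,\dots,\xi_K^*$, and $t-1$ data points of cluster $3$. For large $n$, all cells are nonempty. The two points $\pm(a+2-\tau)$ are both assigned to $0$, and
$$F(\widehat\xi)\le2\pi a^2+1-2\pi+O(1/n).$$
Projecting onto the span of the $e_i$ shows that a cell containing $m$ points with $z_i\ge3$ has total squared error at least $m-1$. Hence $f(L)\ge1-2\pi-L/n$, and $\widehat\xi$ is $\kappa$-approximate for large $n$. □

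### B Proof of Proposition 3

Let $D=\sqrt{r+1}$. The first component is uniform on the cube $[0,1]^r\times\{0\}$. The second puts mass $2/n$ at $y=(0,\dots,0,1)$ and the rest at $y'=(0,\dots,0,1+2D)$. Both are $1$-Lipschitz images of distributions on $\mathbb R^r$ with support bounded in terms of $r$. The two supports are at distance $1$.

*A good event.* Divide the cube into $m^r$ equal subcubes, where $m=\lceil(4L)^{1/r}\rceil$, so that $4L\le m^r\le2^{r+2}L$. The *core* of a subcube is the ball of radius $1/(8m)$ about its midpoint. The number of sample points in a core is binomial with mean $\nu\ge c_1(r)n/L$. For $c$ small, $\nu\ge160$.

Call a subcube *full* if its core has at least $\nu/2$ points. By Chebyshev's inequality, a subcube fails to be full with probability at most $4/\nu$. By Markov's inequality, at least half of the subcubes are full with probability at least $1-8/\nu\ge0.95$.

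Exactly one sample point equals $y$ with probability $(1-1/n)^{n-1}\ge1/e$. No sample point equals $y'$ with probability $(1/2+1/n)^n\le0.05$. So, with probability at least $1/e-0.1>1/4$, there are at least $2L$ full subcubes, exactly one point at $y$, and at least one point at $y'$. We work on this event.

*The cost of the cube.* Let $H(j)$ be the least sum of $p$th powers of distances from the cube sample to $j$ centers. Put $A=\frac\nu2(4m)^{-p}$, so that $A\ge c_2(r,p)\,nL^{-1-p/r}$.

Given $j\le L$ centers, at least $L$ full subcubes have no projected center in their interior. Their core points are at distance at least $3/(8m)$ from all centers. Adding the midpoint of one such subcube saves at least $\frac\nu2(3^p-1)(8m)^{-p}\ge A$. Therefore
$$H(j)\ge LA,\qquad H(j)-H(j+1)\ge A\qquad(1\le j\le L).\tag{11}$$
For $c$ small, the assumed bound on $L$ gives
$$A+(\kappa^p-1)LA\ge D^p.\tag{12}$$

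*A mixed solution.* The cube sample has more than $L$ distinct points. So every optimal solution considered below has nonempty cells, since an unused center could be moved to lower the cost.

Let $\xi$ consist of $y'$ and an optimal set of $L-1$ centers for the cube sample. By projection, these centers may be taken inside the cube. The point $y$ is within $D$ of each of them and at distance $2D$ from $y'$, so it shares a cell with cube points. Thus $\xi$ has nonempty cells, is not a refinement, and satisfies $nF(\xi)\le H(L-1)+D^p$.

Now take an exact minimizer with $L$ centers for the whole sample. If it is not a refinement, we are done. Suppose that it is. If the second cluster formed a single cell, then $nf(L)\ge H(L-1)+2D^p>nF(\xi)$, which is impossible. So the second cluster uses at least two cells, $L\ge3$, and $nf(L)\ge H(L-2)$. By (11) and (12),
$$\kappa^pnf(L)\ge\kappa^p\big(H(L-1)+A\big)\ge H(L-1)+(\kappa^p-1)LA+A\ge nF(\xi).$$
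Hence $\xi$ is $\kappa$-approximate. □

### C Proofs of the lemmas

*Proof of Lemma 1.* Let $W=\sum_jw_j$ and let $\mu$ be the minimum in the statement. The left side is smallest when $c$ is the weighted mean, so
$$W\sum_jw_j\|y_j-c\|^2\ge\sum_{j<j'}w_jw_{j'}\|y_j-y_{j'}\|^2\ge\mu\sum_{j<j'}(w_j+w_{j'})=\mu(m-1)W.\qquad\square$$

*Proof of Lemma 2.* Note that $f(L)\le F(\xi^*)\le1$. If there are at most $L$ cells, then $F(\widehat\xi)-u\le(\kappa^p-1)f(L)\le\kappa^p-1$, which suffices. The claimed bounds increase with $s$, so we may assume that there are exactly $L+s$ cells.

Define the *saving* of a cell $V\subset C_k$ with center $c$ by
$$b(V)=\frac1n\sum_{i\in V}\big(D_i^p-\|x_i-c\|^p\big).$$
If $b(V)<0$, moving $c$ to $\xi_k^*$ lowers $u$. So we may assume that all savings are nonnegative. Suppose that cluster $k$ has $m_k+1$ cells with total saving $B_k$, and let $B=\sum_kB_k$. Then
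$$\sum_km_k=t+s,\qquad u+B=\frac1n\sum_iD_i^p\le1.$$
If we can eliminate $s$ cells while raising the cost by at most $\theta B$, then $f(L)\le u+\theta B$, and
$$F(\widehat\xi)-u\le(\kappa^p-1)u+\kappa^p\theta B\le\max\{\kappa^p-1,\ \kappa^p\theta\}.$$
It thus suffices to achieve $\theta=(s+1)/(t+2)$ in general, and $\theta=s/(t+1)$ in the inner product case.

*General norms.* For $1\le j\le m_k$, merge the $j+1$ cells of cluster $k$ with the smallest savings into one cell centered at $\xi_k^*$. This eliminates $j$ cells and raises the cost by at most
$$\frac{j+1}{m_k+1}B_k.\tag{13}$$

If $s=1$, then $\sum_{k:m_k\ge1}(m_k+1)\ge t+2$. So some $k$ with $m_k\ge1$ has $B_k/(m_k+1)\le B/(t+2)$, and (13) with $j=1$ gives $\theta=2/(t+2)$.

If $s\ge2$, order the clusters with $m_k\ge1$ by increasing $B_k/m_k$, and list $m_k$ consecutive copies of $B_k/m_k$ for each. The list is nondecreasing, has $t+s$ entries, and has sum at most $B$. Eliminate from each cluster as many cells as it has entries among the first $s$. A cluster with all its entries selected costs $B_k$, the sum of those entries. At most one cluster is partly selected. By (13), it costs at most the sum of its selected entries and the next entry of the list. The total is at most the sum of the first $\min\{s+1,t+s\}$ entries, which is at most
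$$\frac{s+1}{t+s}B\le\frac{s+1}{t+2}B.$$

*Inner products, $p=2$.* We may assume that each center is the mean $\bar x_V$ of its cell, since this only lowers $u$. With $w_V=|V|/n$, we then have $b(V)=w_V\|\bar x_V-\xi_k^*\|^2$. Merging two cells $V,V'$ and recentering at the mean raises the cost by
$$\frac{w_Vw_{V'}}{w_V+w_{V'}}\|\bar x_V-\bar x_{V'}\|^2.$$
By Lemma 1 with $c=\xi_k^*$, each cluster with $m_k\ge1$ admits a merge that costs at most $B_k/m_k$. While more than $L$ cells remain, $\sum_km_k\ge t+1$, so some merge costs at most $B/(t+1)$. Merging does not increase the total saving. Hence $s$ successive merges cost at most $sB/(t+1)$. □

*Proof of Lemma 3.* Let $\psi(q)=(q+2\varepsilon)^p-q^p$, which is continuous and nondecreasing for $q\ge0$. We first show that every $\xi\in\mathcal X^{L+1}$ has a coordinate whose deletion raises $F$ by at most
$$\frac{\psi(\widehat Q(\xi))}{L-M+1}.\tag{14}$$
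For each fake center, mark a nearest coordinate of $\xi$. At least $L-M+1$ coordinates remain unmarked. Passing through the fake center nearest to $x_i$ shows that $x_i$ is within $d(x_i,\xi)+2d(x_i,\widetilde\xi)$ of a marked coordinate. Assign each point to one nearest coordinate of $\xi$. Deleting a coordinate affects only the points assigned to it, so the deletion costs of the unmarked coordinates sum to at most
$$\frac1n\sum_i\Big[\big(d(x_i,\xi)+2d(x_i,\widetilde\xi)\big)^p-d(x_i,\xi)^p\Big]\le\psi(\widehat Q(\xi)),$$
by Minkowski's inequality. Averaging proves (14).

Let $\xi^+$ be $\widehat\xi$ with a data point appended, and let $g=F(\widehat\xi)-F(\xi^+)$. Since $f(L+1)\le f(L)\le\varepsilon^p$, we have $g\le F(\widehat\xi)\le\kappa^p\varepsilon^p$. Applying (14) along a minimizing sequence for $f(L+1)$ gives $f(L)-f(L+1)\le\psi(\varepsilon)/(L-M+1)$. Therefore
$$g\le\kappa^pf(L)-f(L+1)\le\Big(\kappa^p-1+\frac{3^p-1}{L-M+1}\Big)\varepsilon^p.$$
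This proves the lemma with (4).

If $\widehat\xi$ is swap-stable, apply (14) to $\xi^+$, for which $\widehat Q(\xi^+)\le\kappa\varepsilon$. The resulting vector is either $\widehat\xi$ or a single replacement of it, so its cost is at least $(1-1/L)F(\widehat\xi)$. Hence
$$g\le\frac{\kappa^p\varepsilon^p}L+\frac{\big((\kappa+2)^p-\kappa^p\big)\varepsilon^p}{L-M+1}\le\frac{(\kappa+2)^p\varepsilon^p}{L-M+1},$$
which proves the lemma with (5). □
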